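\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Maximum-likelihood hidden Markov models recover the slow kinetics of projected metastable dynamics above a critical lag time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hidden Markov models (HMMs) are used to extract slow molecular kinetics from coarse discretizations and single-molecule signals. They treat the observations within a state as independent, which is generally false at a finite lag time $\tau$. Here, we determine when the fitted timescales are nevertheless correct. We consider reversible Markov dynamics with $m$ metastable wells, in the limit where the slow timescales diverge relative to $\tau$. The wells have non-vanishing weights and distinct but fully overlapping output distributions, and the trajectory is much longer than the slowest timescale. We prove that the maximum-likelihood $m$-state HMM recovers every slow timescale with vanishing relative error once $\tau$ exceeds a fixed multiple of the fast relaxation time $t_{m+1}$. The multiple does not depend on the slow timescales, however widely they are spread. For maximization among HMMs with small switching probabilities, we find the worst-case critical lag time exactly. If the output distributions differ by at most a factor $R$ and $\tau/t_{m+1}$ stays above $\ln(2+\sqrt R)$ by a fixed margin, all slow rates are recovered up to a vanishing fraction of the largest one. Below this value there are systems for which a fitted timescale remains of order $\tau$, however long the trajectory.
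\end{abstract}

\maketitle

The slow conformational changes of a biomolecule are rarely observed directly. A simulation is reduced to a sequence of clusters and an experiment to a noisy signal, and in both cases different long-lived conformations can produce the same observation. Markov state models (MSMs) treat the observed sequence as a Markov chain at a lag time $\tau$. They are accurate when the clusters resolve the slow processes \cite{Sarich,Prinz}. Otherwise they underestimate the timescales, with an error that decays only as $\tau^{-1}$ \cite{RateTheory}.

No\'e, Wu, Prinz and Plattner \cite{NWPP} proposed to regard such data as a projected Markov model and to fit a hidden Markov model (HMM) by maximum likelihood. They observed that the HMM timescales settle at short lag times, even for poor discretizations, and suggested that two or three fast relaxation times are enough. Their proof shows that an idealized process, without fast relaxation and without population in the transition regions, is exactly an HMM. As they point out, no classical physical system is of this kind. For a real system the model is misspecified at every frame, while the information about a slow rate sits in a vanishing fraction of the frames. It is therefore not clear that the likelihood is governed by the true transitions.

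Later work removed the projection error by changing the estimator. Observable operator models describe projected dynamics once the fast processes have decayed \cite{OOM,Nueske}. Passage times and committors can be estimated at any lag time if the clusters respect the source and sink sets \cite{AWZ}. For HMMs, correlated noise is a known practical difficulty \cite{VS}. The theory of misspecified HMMs shows that the estimate approaches the best model in relative entropy \cite{DM,Lehericy}, but does not say what the timescales of that model are. Rare switching has been analyzed for data generated by the HMM itself \cite{KZ,PQ,KN}.

Here, we analyze the maximum-likelihood estimate for the real dynamics. The dynamical assumptions are reversibility, a spectral gap and $m$ metastable wells. These must have non-vanishing weights and distinct, overlapping output distributions. We show that a fixed multiple of the fast relaxation time is a sufficient lag time for all slow timescales at once. Among models with small switching probabilities, we identify a critical lag time at which the estimate changes from asymptotically exact to wrong by an unbounded factor. The proofs are in the appendices.

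\section{Projected metastable dynamics}

Let $\{x_t\}$ be a stationary, ergodic and reversible Markov process in continuous time, with stationary distribution $\mu$ and a strongly continuous semigroup on $L^2(\mu)$. Its slowest relaxation rates are $0=\kappa_1<\kappa_2\le\dots\le\kappa_m$, and $\kappa_{m+1}$ is the bottom of the remaining spectrum. We write
\[
t_k=1/\kappa_k,\qquad \lambda_k=e^{-\tau\kappa_k},\qquad \eps_k=1-\lambda_k,\qquad \eps=\eps_m .
\]
The frames $X_t=x_{t\tau}$ have transition operator $P$. We observe $Y_1,\dots,Y_T\in\{1,\dots,n\}$. Given the frames, these are independent, and $Y_t=y$ with probability $B_y(X_t)$. For a clustering, $B_y$ is the indicator of cluster $y$. General $B_y$ allow for measurement noise.

Let $\Omega_1,\dots,\Omega_m$ be a partition of the state space into wells, and let $G_t$ be the index of the well containing $X_t$. The wells are not observed. Their weights and output distributions are
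\[
\pi_i=\PP(G_t=i),\qquad \rho_i(y)=\PP(Y_t=y\mid G_t=i).
\]
We consider any sequence of systems, lag times and trajectory lengths with the following properties. The numbers $m\ge2$, $n$, $b>0$, $R>1$ and $\lambda\in(0,1)$ are fixed.
\begin{itemize}
\item[(H1)] \emph{Metastability:} $\PP(G_0\ne G_1)\to0$ and $e^{-\tau/t_{m+1}}\le\lambda$.
\item[(H2)] \emph{Visible, overlapping wells:} $\pi_i\ge b$, $\rho_i(y)\ge b$, $\rho_j(y)/\rho_i(y)\le R$, and $\|\rho_i-\rho_j\|_1\ge b$ for $i\ne j$.
\item[(H3)] \emph{Sampling:} $T\tau/t_2\to\infty$, arbitrarily slowly.
\end{itemize}
One can always take $R=1/b$. Condition (H1) implies $\eps\to0$. It allows populated transition regions, recrossings and unbounded eigenfunctions. The $\rho_i$ need not be linearly independent, so two clusters can suffice for any $m$. We write $O_P$ and $o_P$ for bounds in probability, and ``whp'' for ``with probability tending to one''.

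\section{Estimating the slow kinetics via hidden Markov models}

An HMM consists of an $m\times m$ transition matrix $A$ and output distributions $\chi_1,\dots,\chi_m$. Its likelihood is
\[
Q_{A,\chi}(y_1,\dots,y_T)=\frac1m\sum_{h_1,\dots,h_T}\ \prod_{t<T}A_{h_th_{t+1}}\prod_{t\le T}\chi_{h_t}(y_t).
\]
We do not impose detailed balance on $A$. We call the model \emph{$\delta$-metastable} if $A_{ii}\ge1-\delta$ for all $i$. For an estimate $(\hat A,\hat\chi)$, let $\hat\lambda_k$ be the eigenvalues of $\hat A$ in order of decreasing modulus, and put $\hat t_k=1/\hat\kappa_k=-\tau/\ln|\hat\lambda_k|$. All statements hold after relabeling the hidden states.

\subsection{All slow timescales at a short lag time}

\begin{theorem}\label{thm1}
For every $b>0$ there is $\lambda_0(b)>0$ with the following property. Assume (H1)--(H3) with $\lambda\le\lambda_0(b)$, and let $(\hat A,\hat\chi)$ maximize the likelihood over all $m$-state HMMs. Then, in probability,
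\[
\hat t_k/t_k\to1\quad(k=2,\dots,m),\qquad \hat\chi_i-\rho_i\to0\quad(i=1,\dots,m).
\]
\end{theorem}

The lag time $t_{m+1}\ln(1/\lambda_0)$ does not grow with the slow timescales, so the neglected correlation between frames does not tend to zero. There is also no restriction on $t_2/t_m$. The slowest transition may be arbitrarily rarer than the errors that the model makes in describing the other transitions, and its timescale is still recovered.

\subsection{The critical lag time}

Next we compare the HMM with an observer who sees the wells. The wells may be adjusted on a set of vanishing probability so that $\PP(G_0\ne G_1)=O(\eps)$ (Lemma \ref{wells}). With this choice and $L=\lceil\eps^{-1/2}\rceil$, put
\[
T_i=\#\{t:G_t=i\},\qquad N_{ij}=L^{-1}\,\#\{t\le T-L:G_t=i,\ G_{t+L}=j\}\quad(i\ne j).
\]
The long lag $L$ removes recrossings from the transition counts $N_{ij}$.

\begin{theorem}\label{thm2}
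Assume (H1)--(H3) with
\begin{equation}\label{crit}
\lambda\,(2+\sqrt R)<1 .
\end{equation}
There are $\delta_0,\gamma>0$, depending only on $b,R,\lambda$, with the following property. Fix $0<\delta\le\delta_0$, and let $(\hat A,\hat\chi)$ maximize the likelihood over $\delta$-metastable HMMs. Then $\hat\chi_i-\rho_i\to0$ in probability, and for $i\neq j$ and $2\le k\le m$,
\begin{align}
\hat A_{ij}&=N_{ij}/T_i+O_P(\eps^{1+\gamma}+1/T),\label{oracle}\\
|\hat\kappa_k-\kappa_k|&=\kappa_m\,O_P\big(\eps^{\gamma}+\sqrt{t_2/(T\tau)}\big).\label{rates}
\end{align}
\end{theorem}

Condition \eqref{crit} says that $\tau/t_{m+1}$ stays above $\ln(2+\sqrt R)$ by a fixed margin. If $T\eps^{1+2\gamma}\to0$, the error in \eqref{oracle} is smaller than the counting noise $(\eps/T)^{1/2}$. The HMM then agrees to leading statistical order with the observer who sees the wells. The estimates \eqref{oracle} and \eqref{rates} also hold in the setting of Theorem \ref{thm1}.

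\subsection{Failure below the critical lag time}

Call a system \emph{weakly coupled} if its state space is finite and its generator is $\mathcal L_0+\nu\mathcal L_1$ with $\nu\to0$. Here $\mathcal L_0$ and $\mathcal L_1$ are fixed generators, both reversible for $\mu$. Their sum is irreducible, and the irreducible classes of $\mathcal L_0$ are the wells. The lag time and the $B_y$ are fixed. For $i\ne j$, let $r_{ij}$ be the spectral radius of the matrix
\[
e^{\tau\mathcal L_0}(x,x')\sum_yB_y(x')\sqrt{\rho_j(y)/\rho_i(y)},\qquad x,x'\in\Omega_i,
\]
and put $r_*=\max_{i\ne j}r_{ij}$.

\begin{theorem}\label{thm3}
Consider a weakly coupled system satisfying (H2) and (H3).
\begin{enumerate}
\item If $r_*<1$, the conclusions of Theorem \ref{thm2} hold, with $\delta_0$ and $\gamma$ depending on the system.
\item If $r_*>1$, then for every $\delta\in(0,1]$ there is $p_0>0$ such that whp no maximizer over $\delta$-metastable HMMs is $p_0$-metastable. For $\delta\le1/2$ it follows that $\hat t_m=O(\tau)$ whp, although $t_m/\tau\to\infty$.
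\item For all $m\ge2$, $R>1$ and $\lambda<1$ with $\lambda(2+\sqrt R)>1$, there is such a system that satisfies (H1) and (H2) for some $b>0$ and has $r_*>1$.
\end{enumerate}
\end{theorem}

Thus the constant in \eqref{crit} cannot be improved. The case $\delta=1$ of the second statement is the unrestricted maximum-likelihood estimate.

The following picture is not used in the proofs, but explains the square root. In an HMM with switching probability $p$, an excursion to a wrong state costs a factor $p^2$. Fluctuations within a well pay for such an excursion with a frequency of about $p^{2\theta}$. The exponent $\theta$ is one for independent outputs, and positive correlations lower it. If $\theta>1/2$, false excursions are rarer than $p$ and the true transitions determine the fit. If $\theta<1/2$, false excursions sustain a positive $p$ on their own. The power $p^{2\theta}$ is the singularity found by Derrida and Hilhorst for random-field Ising chains \cite{DH,GGG}, and $r_*$ tests on which side of $1/2$ the exponent lies.

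\section{Applications}

\emph{Comparison with MSMs.} Under (H2), at least a fraction $b$ of the variance of any function of $Y_t$ is variance within wells. By \eqref{basic} below, the second eigenvalue of the exact MSM on the clusters is then at most $1-b(1-\lambda)+o(1)$. In the setting of Theorem \ref{thm1}, all MSM timescales therefore remain of order $\tau$, while all HMM timescales are asymptotically exact.

\emph{Choice of the lag time.} The rule of thumb in \cite{NWPP} can now be quantified. A lag time of $2t_{m+1}$ satisfies \eqref{crit} for $R\le29$, and $3t_{m+1}$ satisfies it for $R\le327$. For very poor discretizations, $R\to1$, the critical lag time tends to $t_{m+1}\ln3$. Better discretizations can need longer lag times, because a few correlated visits to an unusual cluster then look like strong evidence for a transition.

\emph{Discretizations without full overlap.} Suppose only that the weights are bounded below and the $\rho_i$ are uniformly distinct. Replace each observation, with a fixed probability less than one, by a uniformly random cluster. The new data satisfy (H2), and $R$ can be made as close to one as desired. After this randomization, Theorem \ref{thm2} applies at any fixed ratio $\tau/t_{m+1}>\ln3$, at the price of worse constants.

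\section{Conclusions}

For metastable dynamics satisfying (H1)--(H3), the maximum-likelihood HMM gives the correct slow kinetics at a lag time set by the fast relaxation. The fast processes need not have decayed. Among metastable HMMs, the worst-case critical lag time is $t_{m+1}\ln(2+\sqrt R)$, and below it more data do not help.

Several questions remain. The constant $\lambda_0$ comes partly from a compactness argument and is not explicit. At the sharp threshold, errors are measured against the largest slow rate, and we have not determined the optimal lag time for relative accuracy across widely spread timescales. We assume that $m$ is known and that no well has vanishing weight. Finally, the results concern maximizers of the likelihood, not the convergence of an algorithm to them.

\section*{Appendix A: Properties of the full-space dynamics}

Time is measured in units of $\tau$, and norms are in $L^2(\mu)$ unless indicated. Constants $C,c>0$ depend only on the fixed parameters; note that $m,n\le1/b$. All statements hold sufficiently far along the sequence. Condition (H3) means $T\eps_2\to\infty$.

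Let $\Pi$ project onto the $m$ slow eigenfunctions, and let $E$ project onto the span of the well indicators $1_i$. Put $P_i=1_iP1_i$ and
\[
\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\EE\big(f(X_1)-f(X_0)\big)^2 .
\]
Since $\mathcal E(1_i)\to0$, the min--max principle gives $\eps\to0$. Also $\|(I-\Pi)1_i\|^2\le\mathcal E(1_i)/(1-\lambda)\to0$. Both projections have rank $m$, so $\|\Pi-E\|\to0$. Therefore
\begin{equation}\label{basic}
\|P-E\|\le\lambda+o(1),\qquad 0\le P\le\lambda I+(1-\lambda)E+o(1),\qquad \|\Pi f\|\le C\|f\|_1+o(1)\|f\| ,
\end{equation}
where the middle inequality is between quadratic forms.

\subsection*{A.1 The spectrum determines a hierarchy of wells}

For Theorem \ref{thm1} we may pass to a subsequence along which $\pi$ and all ratios $\eps_k/\eps_{k+1}$ converge. Call $d\in\{2,\dots,m\}$ a \emph{level} if $\eps_d/\eps_{d+1}\to0$. The index $m$ is always a level. It is the only one used for Theorems \ref{thm2} and \ref{thm3}, which need no subsequence. The rounding below is in the spirit of the improved Cheeger inequality \cite{Kwok}.

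\begin{lemma}\label{wells}
The wells can be modified on a set of vanishing measure so that the following holds. For each level $d$ there is a partition of $\{1,\dots,m\}$ into $d$ groups, these partitions are nested, and the group $G^d_t$ containing $G_t$ satisfies $\PP(G_0^d\ne G_1^d)\le C\eps_d$.
\end{lemma}

\begin{proof}
Let $V_d$ be the span of the first $d$ eigenfunctions, and identify the range of $E$ with $\mathbb R^m$. Along a subsequence, $V_d$ converges to a $d$-dimensional subspace of $\mathbb R^m$ containing the constants. For a unit vector $f\in V_d$ we have $\mathcal E(|f|)\le\eps_d$, so $\mathrm{dist}(|f|,V_d)^2\le\eps_d/\eps_{d+1}\to0$. The limit space is thus closed under absolute values. Hence it consists of the vectors that are constant on the groups of a partition. The partitions are nested because the $V_d$ are.

For a group $S$, choose $q_S\in V_d$ with $\|q_S-\sum_{i\in S}1_i\|\to0$. Let $v=\psi(q_S)$, where $\psi$ is Lipschitz, equals one on $[1/3,2/3]$ and vanishes outside $[1/4,3/4]$. The support of $v$ has vanishing measure, so $\|\Pi v\|=o(\|v\|)$ by \eqref{basic}. Therefore $c\|v\|^2\le\mathcal E(v)\le C\eps_d$, and $\mu(1/3\le q_S\le2/3)\le C\eps_d$. Also $\PP(|q_S(X_1)-q_S(X_0)|\ge1/3)\le C\eps_d$. So the indicator of $\{q_S>1/2\}$ changes in one step with probability at most $C\eps_d$.

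Assign a point $x$ to a well by descending through the partitions. At each level choose the first subgroup $S$ with $q_S(x)>1/2$, or the first subgroup if there is none. Then $G^d$ changes only if one of the indicators of level at most $d$ changes.
\end{proof}

We use these wells from now on, slightly reducing $b$ and enlarging $R$. When a level $d$ is fixed, we write $s=\eps_d$ and say that there is a \emph{change} at $t$ if $G_t^d\ne G_{t+1}^d$.

\subsection*{A.2 Sampling errors and the duration of transitions}

\begin{lemma}\label{var}
Let $\phi_t\in[0,1]$ be a fixed function of $N$ consecutive frames and observations starting at $t$, with mean $q$. The sum of $\phi_t$ over any subset of $\{1,\dots,T\}$ has variance at most $CT(Nq+q^2/\eps_2)$.
\end{lemma}

\begin{proof}
Overlapping windows have covariance at most $q$ in absolute value. Windows separated by $j\geq1$ steps have covariance $\langle u,P^jv\rangle-q^2$, where $u,v\in[0,1]$ have mean $q$. By \eqref{basic}, $\|Pf\|\le\lambda'\|f\|+C\|f\|_1$ with some $\lambda'<1$. Iterating gives $\|P^ju\|\le\lambda'^j\sqrt q+Cq$, and likewise for $v$. Splitting $P^j$ into three factors bounds the covariance by $(\lambda'^{\lfloor j/3\rfloor}\sqrt q+Cq)^2\lambda_2^{\lfloor j/3\rfloor}$. Now sum over $j$.
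\end{proof}

In particular, the frequency of any event involving a bounded number of consecutive frames equals its probability up to $o_P(1)$.

\begin{lemma}\label{dur}
Fix $\alpha>1/(4\ln(1/\lambda))$ and put $\Delta=\lceil\alpha\ln(1/s)\rceil$. There is $\sigma>0$ such that
\[
\PP(\text{change at }0,\ \mathcal B)\le Cs\,\PP(\mathcal B)^\sigma
\]
for every event $\mathcal B$ determined by the times $t>\Delta$, or by the times $t\le-\Delta$.
\end{lemma}

\begin{proof}
By reversibility it suffices to treat the future. Put $f=1+s^{-1}\PP(\text{change at }0\mid X_1=\cdot)$ and $f_t=P^tf$ for real $t\ge0$. Then $\|f\|_1\le C$ and $1\le f\le1+1/s$. Choose $z\in(1,2]$ with $z<4\alpha\ln(1/\lambda)$, and let $\mathcal D$ be the Dirichlet form of the generator. The Stroock--Varopoulos inequality \cite{Var} states that $\mathcal D(u^{z-1},u)\ge4(z-1)z^{-2}\mathcal D(u^{z/2},u^{z/2})$ for positive $u$. Together with \eqref{basic} and $\|f_t^{z/2}\|_1\le C$, it gives
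\[
\frac{d}{dt}\|f_t\|_z^z\le-\frac{4(z-1)}{z}\ln\frac1\lambda\,\Big((1-o(1))\|f_t\|_z^z-C\Big).
\]
Since $\|f\|_z^z\le Cs^{1-z}$, we obtain $\|f_\Delta\|_z\le C$. H\"older's inequality gives the claim with $\sigma=1-1/z$.
\end{proof}

Consequently, for any $L'$,
\begin{equation}\label{second}
\PP(\text{change at }0\text{ and another at a distance in }(\Delta,L'])\le Cs\,(L's)^\sigma .
\end{equation}

\subsection*{A.3 Transition counts determine the true rates}

Put $L=\lceil s^{-1/2}\rceil$. For groups $S\ne S'$, let $F_{SS'}=L^{-1}\PP(G^d_0=S,G^d_L=S')$, and define $N_{SS'}$ like $N_{ij}$, using $G^d$ and this $L$. Let $\mathbf K_d$ be the $d\times d$ matrix with off-diagonal entries $-F_{SS'}/\pi_S$ and zero row sums, where $\pi_S=\sum_{i\in S}\pi_i$. It is symmetric in the $\pi$-weighted inner product. Lemma \ref{var} gives
\begin{equation}\label{sample}
N_{SS'}/T=F_{SS'}+O_P\big(s(T\eps_2)^{-1/2}\big),\qquad T_i/T=\pi_i+O_P\big((T\eps_2)^{-1/2}\big).
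\end{equation}

\begin{lemma}\label{true}
The eigenvalues of $\mathbf K_d$ are $\eps_1,\dots,\eps_d$ up to $o(s)$. For $d=m$ the error is $O(\eps^{3/2})$.
\end{lemma}

\begin{proof}
Define $\mathbf K_d'$ in the same way with a lag $L'$. Then $L'\mathbf K_d'$ is the compression of $I-P^{L'}$ to the span of the group indicators. Unit vectors in this span have squared distance at most $Cs/\eps_{d+1}$ from $V_d$. By min--max, the $k$th eigenvalue of the compression lies between $1-\lambda_k^{L'}$ and $1-\lambda_k^{L'}+Cs/\eps_{d+1}$. So the eigenvalues of $\mathbf K_d'$ are $\eps_k+O(L's^2+s/(L'\eps_{d+1}))$. For $d=m$ take $L'=L$.

For $d<m$, take a multiple $L'$ of $L$ with $L's\to0$ and $L'\eps_{d+1}\to\infty$, and cut $[0,L']$ into blocks of length $L$. The indicator of a net transition $S\to S'$ over $[0,L']$ equals the sum of the block indicators, unless at least two blocks contain changes. In that case the difference is at most the number of changes. Moreover, each change is then within $\Delta$ of a block boundary or has another change at a distance in $(\Delta,L']$. By \eqref{second}, $\mathbf K_d'-\mathbf K_d=O(s\Delta/L+s(L's)^\sigma)=o(s)$.
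\end{proof}

\section*{Appendix B: Proof that the HMM counts the true transitions}

For a given model, the \emph{posterior} is the conditional law of the hidden path $h$ given the data. We often use the following bound. If a modification of paths is injective on an event and multiplies their weights by at least $1/w$, the event has posterior probability at most $w$.

\subsection*{B.1 A metastable maximizer finds the wells}

Let $H=-\sum_{i,y}\pi_i\rho_i(y)\ln\rho_i(y)$. Take $\chi=\rho$, set all off-diagonal entries of $A$ equal to $\eps$, and keep only the path $h=G$. This shows that, for any fixed $\delta$, the maximal likelihood satisfies
\begin{equation}\label{lower}
\ln\hat Q\ge-T(H+o_P(1)).
\end{equation}

\begin{lemma}\label{loc}
For each $\eta>0$ there is $\delta>0$ such that whp every $\delta$-metastable model has $\ln Q\le-T(H-\eta)$. Moreover, whp every such model with $\ln Q\ge-T(H+\delta)$ satisfies $e^{-\eta}\le\chi_i(y)/\rho_i(y)\le e^\eta$ after relabeling, and its posterior expected number of times with $h_t\ne G_t$ is at most $\eta T$.
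\end{lemma}

\begin{proof}
Fix $\xi>0$ and cut the trajectory into blocks of length $N$. Call a block regular if $G$ has a constant value $i$ on it and its empirical output distribution is within $\xi$ of $\rho_i$. The covariances of $1\{Y_t=y\}-\rho_{G_t}(y)$ at lag $j$ are at most $\lambda^j+o(1)$. So for a large fixed $N$, whp all but a fraction $\xi$ of the blocks are regular.

Put $D(h)=\frac12\sum_t\|\rho_{G_t}-\chi_{h_t}\|_1^2$, and suppose that $h$ has at most $\xi T/N$ jumps. Apply Pinsker's inequality on each regular block without a jump, and $\chi\le1$ elsewhere. This gives
\[
\sum_t\ln\chi_{h_t}(Y_t)+D(h)\le-T(H-\xi'),
\]
where $\xi'\to0$ as $\xi\to0$. The remaining paths have prior probability at most $2^T\delta^{\xi T/N}$, which is at most $(ne^2)^{-T}$ for small $\delta$. They satisfy $D\le2T$. Summing over all paths and applying Jensen's inequality,
\[
\ln Q+\EE_{\rm post}D\le-T(H-\xi')+\ln2 .
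\]
This proves the first claim. Under the additional assumption, $\EE_{\rm post}D/T$ is arbitrarily small. As $T_i\ge bT/2$ whp, each $\rho_i$ is close to some $\chi_j$. The $\rho_i$ are separated, so this matches wells and states bijectively. Each time with $h_t\ne G_t$ then contributes at least $b^2/8$ to $D$.
\end{proof}

\subsection*{B.2 A maximizer matches its own expected counts}

A maximizer may have vanishing entries, which we raise as follows. Suppose $\hat A_{ii}\ge1/2$. For small $a>0$, let $A'$ be obtained by adding $a$ to every off-diagonal entry of $\hat A$ and adjusting the diagonal. Then $\ln Q_{A',\hat\chi}\ge\ln\hat Q-CTa$.

Let $Z_{ij}$ be the posterior expected transition counts under $(A',\hat\chi)$, and put $Z_i=\sum_jZ_{ij}$. The Baum--Welch update $A''_{ij}=Z_{ij}/Z_i$ increases the log-likelihood by at least $\sum_iZ_i\KL(A''_i\|A'_i)$ \cite{Baum}. Relative entropy dominates the squared Hellinger distance. Hence, if $A''$ belongs to the class over which we maximize,
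\begin{equation}\label{em}
\Big(\sqrt{Z_{ij}}-\sqrt{Z_iA'_{ij}}\Big)^2\le CTa\qquad\text{for all }i,j .
\end{equation}

\subsection*{B.3 Without defects, posterior jumps are true transitions}

Fix a level $d$, small constants $\eta,\beta,\delta_1$ and a large constant $K\ge4\alpha$. For $s\le p\le\delta_1$ put
\[
a=p^{1+\beta},\qquad \ell=\lceil K\ln(1/p)\rceil .
\]
Let $\mathcal M(p)$ be the set of models with $e^{-\eta}\le\chi/\rho\le e^\eta$, off-diagonal entries in $[a,\delta_1]$, and entries at most $p$ between different groups. For $d<m$ we also require condition \eqref{star} of Appendix C. Let $\bar h_t$ be the group of $h_t$. A path has a \emph{defect} at $t$ in either of two cases:
\begin{itemize}
\item[(I)] $G^d$ is constant on the $\ell$ frames starting at $t$, and $\bar h$ differs from it on all of them;
\item[(II)] $\bar h$ jumps at least twice in the $6\ell$ frames starting at $t$.
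\end{itemize}
We only consider $t$ farther than $20\ell$ from the ends of the trajectory. We say that \emph{defects are rare} if the constants can be chosen so that the following holds for all $p$. There is a function $\Phi^p_t\in[0,1]$ of the frames and observations within $20\ell$ of $t$, with
\begin{equation}\label{rare}
\EE\,\Phi_t^p\le Cp^{1+c},
\end{equation}
that bounds the posterior probability of a defect at $t$ for every model in $\mathcal M(p)$.

Let $(\hat A,\hat\chi)$ be a maximizer that is $\delta$-metastable whp, for a small $\delta$. For $d<m$ it will be an unrestricted maximizer. Choose the smallest $p\in\{s,2s,4s,\dots\}$ that is at least twice every entry of $\hat A$ between groups, so that $p\le4\delta$. Form $A'$ and $Z$ with $a=p^{1+\beta}$. By Lemma \ref{loc}, whp $Z_i\ge bT/2$ and $(A',\hat\chi)\in\mathcal M(p)$; condition \eqref{star} is verified in C.2.

\begin{lemma}\label{count}
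If defects are rare and $\delta$ is small enough, there is $\gamma>0$ such that for all groups $S\ne S'$,
\[
\sum_{i\in S,\,j\in S'}Z_i\hat A_{ij}=N_{SS'}+O_P(1+Ts^{1+\gamma}).
\]
For $d=m$ we also have $Z_i=T_i+O_P(T\eps^{1/2})$.
\end{lemma}

\begin{proof}
\emph{Number of defects.} Whp, $\sum_t\Phi_t^p\le Tp^{1+c/2}$ for all dyadic $p\le4\delta$ at once. For $p\ge p_1$ with $p_1$ fixed, this follows from Lemma \ref{var} when $\delta$ is small. For $p<p_1$, Markov's inequality bounds the total failure probability by $Cp_1^{c/2}$. Now let $p_1\to0$. So the posterior expected number of defects is at most $Tp^{1+c/2}$.

\emph{The ends.} In a window of $O(\ell)$ frames, $j$ or more jumps of $\bar h$ have prior probability at most $(C\ell p)^j$. A path that is constant on the window has weight at least $p^C$, whatever the adjacent states. So the posterior expected number of jumps of $\bar h$ in the window is $O(1)$. Whp there is no change within $L$ of an end.

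\emph{A bound on $p$.} Let $t$ be farther than $\ell+1$ from every change and away from the ends. Suppose that $\bar h$ jumps at $t$, or that $\bar h_t\ne G_t^d$. Either there is a defect of type I on one side of $t$, or $\bar h$ agrees with $G^d$ somewhere on both sides and there is a defect of type II. So $t$ is within $O(\ell)$ of a defect.

The number $M$ of changes is $O_P(Ts)$. For $i,j$ in different groups we obtain, whp,
\[
Z_{ij}\le C+C\ell\,\big(Ts\ln(1/s)+Tp^{1+c/2}\big).
\]
For $d=m$ and small $\delta$, this shows that $A''$ is $\delta$-metastable. Thus \eqref{em} applies in all cases. It gives $\hat A_{ij}\le CZ_{ij}/T+Ca$, and hence $p\le Cs\ln^2(1/s)$ by the choice of $p$. In particular $\Delta\le\ell\le C\ln(1/s)$. The same count of the times with $\bar h_t\ne G^d_t$ proves the last claim of the lemma.

\emph{Matching the transitions.} Group the changes into \emph{transits}, which are maximal chains with gaps at most $L$. Call a change isolated if there is no other at a distance in $(\Delta,2L]$. Call a transit simple if all its changes are isolated. A transit with an isolated change has at most $2\Delta+1$ changes, and a simple one has diameter at most $\Delta$. By \eqref{second}, the number $M'$ of changes in non-simple transits is $O_P(Ts^{1+\sigma/3})$.

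A simple transit from $S$ to $S'\neq S$ contributes $1+O(\Delta/L)$ to $N_{SS'}$. All other contributions of a simple transit are $O(\Delta/L)$. Non-simple transits contribute at most $M'$ in total.

Suppose there is no defect within $10\ell$ of a simple transit from $S$ to $S'$. Then $\bar h=S$ at a frame between $2\ell+1$ and $\ell+1$ steps before it, and $\bar h=S'$ at a corresponding frame after it. Between these frames $\bar h$ jumps at most once. So it makes exactly one jump $S\to S'$ if $S\ne S'$, and none otherwise. Every other jump is within $O(\ell)$ of a defect, an end, or a change in a non-simple transit. Therefore
\[
\Big|\sum_{i\in S,\,j\in S'}Z_{ij}-N_{SS'}\Big|\le C+C\ell\,(Tp^{1+c/2}+M')+CM\Delta/L .
\]
Finally, \eqref{em} gives $Z_{ij}=Z_i\hat A_{ij}+O(T\sqrt{ap})$ between groups, and $\sqrt{ap}=p^{1+\beta/2}$.
\end{proof}

\subsection*{B.4 Defects are rare above the critical lag time}

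Let $d=m$ and assume \eqref{crit}. Comparing $P$ with $\lambda I+(1-\lambda)E$, as we do next, is a device of Le\'on and Perron \cite{LP}.

\emph{A moment bound.} Fix $i\ne j$. Put $z(y)=\sqrt{\rho_j(y)/\rho_i(y)}\le\sqrt R$ and $g=\sum_yB_y\,z(y)$, and let $\langle\cdot\rangle_i$ denote the equilibrium average in $\Omega_i$. We use the identity
\begin{equation}\label{ident}
\frac{z-1}{1-\lambda z}=\frac{z^2-1}{2(1-\lambda)}-\frac{(z-1)^2\,[1-\lambda(z+2)]}{2(1-\lambda)(1-\lambda z)} .
\end{equation}
Under $\rho_i$, the first term on the right has mean zero. The subtracted term has mean at least $c$, by \eqref{crit} and (H2). The left side is convex in $z$, so Jensen's inequality gives
\[
(1-\lambda)\Big\langle\frac g{1-\lambda g}\Big\rangle_i=1+\Big\langle\frac{g-1}{1-\lambda g}\Big\rangle_i\le1-c .
\]
By Cauchy--Schwarz, for any $f$,
\[
\lambda\langle gf^2\rangle_i+(1-\lambda)\langle\sqrt g\,f\rangle_i^2\le\lambda\langle gf^2\rangle_i+(1-c)\langle(1-\lambda g)f^2\rangle_i\le(1-c')\langle f^2\rangle_i .
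\]
With \eqref{basic}, this proves
\begin{equation}\label{norm}
\|g^{1/2}P_i\,g^{1/2}\|\le1-c .
\end{equation}
The kernel is nonnegative, so the bound persists when $z$ is replaced by $(e^{3\eta}z^2)^\theta$, for some $\theta\in(1/2,1)$ and small $\eta$. Multiplying these operators shows that, for any path $h_1,\dots,h_N$ avoiding $i$ and having $J$ jumps,
\begin{equation}\label{moment}
\EE\Big[1\{G_1=\dots=G_N=i\}\prod_t\big(e^{3\eta}\rho_{h_t}(Y_t)/\rho_i(Y_t)\big)^\theta\Big]\le C^{J+1}e^{-cN}.
\end{equation}

\emph{Windows without changes.} Choose $\delta_1$ so that $A_{ii}\ge e^{-\eta}$. Suppose $G=i$ on an interval of $N$ frames, on which $h$ follows a specified path avoiding $i$ with $J$ jumps. Replacing this path by $i$ bounds its posterior probability by
\[
w=C\,w_0\,p^J\prod_te^{3\eta}\rho_{h_t}(Y_t)/\rho_i(Y_t).
\]
Here $w_0=a^{-2}$ in general. For an \emph{excursion}, where $h=i$ at both adjacent frames, $w_0=p^2$. The bound holds for all of $\mathcal M(p)$.

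Use $\min(1,w)\le w^\theta$, apply \eqref{moment} and sum over paths. For small $\delta_1$, the expectation of the resulting bound is at most $Cw_0^\theta e^{-cN/2}$. Defects of type I therefore contribute at most $p^3$ to \eqref{rare} when $K$ is large. Excursions starting at a given time contribute $Cp^{2\theta}$.

For type II, extend the window by a flank of $\ell$ frames on each side. Suppose the extended window contains no change. Unless a flank has a defect of type I, every jump in the window belongs to an excursion. The contribution is $C\ell p^{2\theta}$. If $p\ge\eps^{1-\beta}$, the extended window contains a change with probability at most $C\ell p^{1+\beta}$, and \eqref{rare} follows.

\emph{Windows with a change.} Now let $p<\eps^{1-\beta}$, and suppose the extended window has a change at $u$. Condition \eqref{crit} implies $\lambda^2R<1$. So $\alpha$ in Lemma \ref{dur} can be chosen with $2\alpha\ln R<1$. For small $\eta$ there is then $c_0\in(0,1]$ with
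\begin{equation}\label{middle}
(e^{2\eta}R)^{2\Delta}\le C\eps^{-1+c_0}.
\end{equation}
Set $\beta=c_0/8$. Call $u$ \emph{tame} if each of the intervals $[u-10\ell,u-\Delta]$ and $[u+\Delta+1,u+10\ell]$ has two properties. First, $G$ has a constant value $i'$ on it. Second, $\prod e^{2\eta}\rho_{j'}(Y_t)/\rho_{i'}(Y_t)\le\eps^{-\beta}$ over every subinterval and for every $j'\ne i'$. By \eqref{moment} and Markov's inequality, one such interval fails with probability at most $C\ell\eps^{\beta/2}$. By Lemma \ref{dur}, a change at $u$ that is not tame has probability at most $C\eps^{1+\beta\sigma/3}$.

Let $u$ be tame, with well $i$ before it and well $j$ after it; possibly $i=j$. Barring defects of type I, we have $h=i$ somewhere in $[u-10\ell,u-9\ell]$ and $h=j$ somewhere in $[u+9\ell,u+10\ell]$. Condition on the outermost such frames and on the path outside them. Compare with the path that switches from $i$ to $j$ at $u$.

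A path with $J$ jumps has at most $J+2$ constant pieces in the two intervals. On the remaining $2\Delta$ frames its gain is bounded by \eqref{middle}. The posterior probability of at least two jumps is therefore at most
\[
C\eps^{-1+c_0}a^{-1}\sum_{J\ge2}(C\ell p)^J\eps^{-\beta(J+2)}\le C\ell^2\eps^{c_0-6\beta}.
\]
Multiply by the probability $C\ell\eps$ of a change and use $\eps\le p$. This completes the proof of \eqref{rare}.

\subsection*{B.5 Proof of Theorem \ref{thm2}}

Lemma \ref{count} with $d=m$ gives \eqref{oracle}. Thus $\hat A\to I$, and Lemma \ref{loc} with arbitrarily small $\eta$ gives $\hat\chi-\rho\to0$. By \eqref{sample},
\[
I-\hat A=\mathbf K_m+\eps\,O_P\big(\eps^\gamma+(T\eps_2)^{-1/2}\big).
\]
The matrix $\mathbf K_m$ is diagonalizable with bounded condition number. By the Bauer--Fike theorem and continuity of eigenvalues, the two spectra can be matched up to a constant times this error. Lemma \ref{true} gives \eqref{rates}. \qed

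\section*{Appendix C: Proof that every slow timescale is recovered}

We may take $R=1/b$. Put $\lambda'=2\lambda$, and choose $c_1=c_1(b)>0$ with $\sum_y\sqrt{\rho_i(y)\rho_j(y)}\le e^{-c_1}$ for $i\ne j$. Constants in exponents depend only on $b$. We choose $K$ first, then $\eta$, and finally $\lambda$ small in terms of both.

\subsection*{C.1 The unrestricted maximizer is metastable}

Fix $\lambda_*$ satisfying \eqref{crit}, and let $\delta$ be the corresponding $\delta_0$. Write $Q_N$ for the law of $N$ observations under a model. We claim that there is $N=N(b)$ such that
\begin{equation}\label{kl}
\KL(\rho_i^{\otimes N}\|Q_N)\le(2+\ln m)/b\quad\text{for all }i
\end{equation}
forces the model to be $\delta$-metastable.

Suppose not. Relative entropy is increasing in $N$ and lower semicontinuous. By compactness we obtain distinct $\rho_i$ and a model with $A\ne I$ for which \eqref{kl} holds for all $N$. Then $\rho_i^{\otimes\infty}$ is absolutely continuous with respect to the model. So, for each $i$, the empirical output distribution of the model tends to $\rho_i$ with positive probability. But this limit is determined by the closed class that the hidden chain enters. There must be $m$ closed classes, so $A=I$, a contradiction.

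Cut the data into blocks of length $N$. Then $Q(Y)\le\prod_{\rm blocks}mQ_N(\text{block})$. By \eqref{basic}, the law of a block is within $C_N(\lambda+o(1))$ of $P^\circ=\sum_i\pi_i\rho_i^{\otimes N}$, and $P^\circ\ge b^N$. Given $\xi>0$, for small $\lambda$ the empirical block distribution is whp at least $(1-\xi)P^\circ$. Since $\ln Q_N\le0$, inequality \eqref{lower} with small $\xi$ gives
\[
\sum_wP^\circ(w)\ln\hat Q_N(w)\ge-NH-\ln m-2 .
\]
This implies \eqref{kl}. So the unrestricted maximizer is $\delta$-metastable whp, and Theorem \ref{thm2} applies to it. In particular, $\hat A\to I$ and $\hat\chi-\rho\to0$. It remains to treat the levels $d<m$.

\subsection*{C.2 The fitted rates cannot be much too small}

By \eqref{basic}, $P_i$ has a top eigenvalue $\omega_i\to1$, and the rest of its spectrum lies in $[0,\lambda']$. Its unit eigenfunction $u_i\ge0$ is supported in $\Omega_i$ and satisfies $\|u_i-1_i/\sqrt{\pi_i}\|\to0$. For $i\ne j$ define
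\[
\Gamma_{ij}(r)=\langle u_i,P^ru_j\rangle,\qquad f_{ij}=\max_{r\ge1}b^r\,\Gamma_{ij}(r).
\]
Then $f_{ij}\to0$. For a matrix $A$, let $A^*_{ij}$ be the largest product of its entries along a route of distinct states from $i$ to $j$, and put $A^*_{ii}=1$. Define $f^*$ in the same way.

We also need a crude bound on the true law. By \eqref{basic},
\[
\|B_y^{1/2}1_iP1_jB_{y'}^{1/2}\|\le(\delta_{ij}+\lambda'/b)\sqrt{\rho_i(y)\rho_j(y')} .
\]
Hence, for a word $v$ and a sequence $g$ of wells,
\begin{equation}\label{crude}
\PP(Y=v,\ G=g)\le b^{-1}\prod_t(\delta_{g_tg_{t+1}}+\lambda'/b)\prod_t\rho_{g_t}(v_t).
\end{equation}
The same bound holds if the first or last frame is weighted by $u_i$.

\begin{lemma}\label{notsmall}
Fix $\eta\in(0,1)$. If $\lambda$ is small enough, then whp $\hat A^*_{ij}\ge f_{ij}^{1+\eta}$ for all $i\ne j$ with $f_{ij}^{1+\eta}\ge\eps_2$.
\end{lemma}

\begin{proof}
Write $f=f_{ij}=b^r\Gamma$ with $\Gamma=\Gamma_{ij}(r)$. Put $\Lambda=\ln(1/f)\to\infty$, so that $r\le C\Lambda$. Let $\zeta$ be a small multiple of $\eta$, and put $N_0=\lceil4\Lambda/c_1\rceil$ and $k=\lceil\zeta\Lambda\rceil$. We use windows of $N=2N_0+2k+r-1\le C\Lambda$ frames. Choose $\xi>0$ so that at most $e^{\zeta\Lambda/4}$ paths on such a window have at most $\xi\Lambda$ jumps. We call these paths \emph{sparse}.

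Call a word $v$ of length $N_0$ \emph{typical for $i$} if every sparse path satisfies
\[
\sum_t\ln\frac{\rho_{h_t}(v_t)}{\rho_i(v_t)}\le\zeta\Lambda-2c_1\#\{t:h_t\ne i\}.
\]
Markov's inequality with exponent $1/2$ and a union bound show that atypical words have $\rho_i^{\otimes N_0}$-probability at most $e^{-\zeta\Lambda/4}$. A \emph{pattern} is a window that begins with a word typical for $i$ and ends with a word typical for $j$.

\emph{Patterns are frequent.} Let $\phi_i(x)$ be the probability of the initial typical word given that its last frame is $x$. Define $\phi_j$ for the final word given its first frame. By \eqref{crude}, for small $\lambda$,
\[
\langle\phi_i,u_i\rangle\ge\omega_i^{N_0}\langle1,u_i\rangle-Ce^{-\zeta\Lambda/8}\ge e^{-o(\Lambda)},
\]
and likewise for $j$. Choose $\lambda$ so that $\lambda'^k\le f^3$. The probability $q$ of a pattern then satisfies
\[
q\ge\langle P_i^k\phi_i,P^rP_j^k\phi_j\rangle\ge e^{-o(\Lambda)}\Gamma-C\lambda'^k\ge\Gamma f^{\eta/4}.
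\]
Since $f^{1+\eta}\ge\eps_2$, we have $Tq/N\to\infty$. By Lemma \ref{var}, whp there are at least $Tq/2$ patterns.

\emph{Patterns force jumps.} Suppose $\hat A^*_{ij}<f^{1+\eta}$. Form $A'$ as in B.2 with $a=\Gamma f^{\eta/2}$, so that $f^2\le a\to0$. Call a transition \emph{weak} if its entry in $\hat A$ is at most $a$. Within a pattern, the following events have vanishing posterior probability under $(A',\hat\chi)$.
\begin{enumerate}
\item The path is not sparse. Such paths have prior probability $2^N(o(1))^{\xi\Lambda}$, while a constant path has weight at least $e^{-C\Lambda}$.
\item The path is sparse and avoids $i$ on the initial word, or avoids $j$ on the final word. Replacing it by $i$ or $j$ there gives the bound $a^{-2}e^{(2\zeta-8+o(1))\Lambda}$.
\item The path is sparse, visits $i$ on the initial word and $j$ on the final word, and uses no weak transition in between. Erasing loops shows that its transition weight between these visits is at most $2^mf^{1+\eta}$. Replace this piece by a single jump $i\to j$ between the two words. Typicality gives the bound
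\[
N^2\,2^m\,e^{(3\zeta+o(1))\Lambda}\,b^{-2k-r}\,f^{1+\eta}/a\le e^{C\zeta\Lambda}f^{\eta/2}\to0 .
\]
\end{enumerate}
So each pattern contains a weak transition with posterior probability at least $1/2$. The expected number of weak transitions is then at least $Tq/(4N)$. By \eqref{em} it is at most $CTa$. This is impossible, because $q/a\ge f^{-\eta/4}$ and $N\le C\Lambda$.
\end{proof}

For $d<m$ we take $\alpha=1$ and $\beta=\eta$ in B.3. Pairs not covered by the lemma satisfy $A'_{ij}\ge p^{1+\eta}\ge\eps_2^{1+\eta}\ge f_{ij}^{1+3\eta}$. So whp the matrix $A'$ of B.3 satisfies
\begin{equation}\label{star}
A^*_{ij}\ge(f^*_{ij})^{1+3\eta}\qquad\text{for all }i,j .
\end{equation}

\subsection*{C.3 The fitted model dominates the true law}

The next step is an expansion of Mori--Zwanzig type \cite{Zwanzig}. Each memory term has two bounds, one from the spectral gap and one from positivity, and we interpolate between them.

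\begin{lemma}\label{dom}
If $\lambda$ and $\delta_1$ are small in terms of $\eta$, then every model in $\mathcal M(p)$ and every word $w$ of length $N$ satisfy
\[
\PP(Y=w)\le Ce^{C\eta N}Q(w).
\]
\end{lemma}

\begin{proof}
Put $Uv=\sum_i\langle u_i,v\rangle u_i$ and $P'=P-U$, so that $\|P'\|\le\lambda'$. In
\[
\PP(Y=w)=\langle1,B_{w_1}PB_{w_2}\cdots PB_{w_N}1\rangle
\]
substitute $P=U+P'$ and expand. Each occurrence of $U$ cuts the word and carries an index. A piece $v$ of length $r$, between cuts with indices $i$ and $j$, contributes
\[
M_{ij}(v)=\langle u_i,B_{v_1}P'\cdots P'B_{v_r}u_j\rangle .
\]
For $r=1$ we have $0\le M_{ij}(v)\le\delta_{ij}e^\eta\rho_i(v)$. For $r\ge2$ we have $|M_{ij}(v)|\le\lambda'^{r-1}$. Since $P$ and $U$ preserve positivity, we also have
\[
|M_{ij}(v)|\le\langle u_i,(P+U)^{r-1}u_j\rangle\le(2m/b)^rf^*_{ij}.
\]
The last inequality follows by expanding into products of the $\Gamma_{kl}$. The geometric mean of the two bounds, with weights $\eta$ and $1-\eta$, gives
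\[
|M_{ij}(v)|\le(\zeta b)^r(f^*_{ij})^{1-\eta},
\]
where $\zeta\to0$ as $\lambda\to0$. The first and last pieces contribute at most $(\zeta b)^{r-1}$ each.

To each term associate the path that takes, on each piece, the index of the following cut, and stays constant on the last piece. For the term without cuts take any constant path. Since $\rho\ge b$, each term is at most a coefficient times
\[
V=\max_h\prod_t(f^*_{h_th_{t+1}})^{1-\eta}\prod_t\rho_{h_t}(w_t).
\]
The coefficients of the inner pieces have generating function $e^\eta x+m\sum_{r\ge2}(\zeta x)^r$. This is less than one at $x=e^{-2\eta}$ when $\zeta$ is small. Hence $\PP(Y=w)\le Ce^{2\eta N}V$.

Let $h$ attain $V$. Comparison with a constant path gives $\prod(f^*)^{1-\eta}\ge b^N$. So $h$ has $J=o(1)N$ jumps, and by \eqref{star},
\[
\prod_tA^*_{h_th_{t+1}}\ge e^{-C\eta N}\prod_t(f^*_{h_th_{t+1}})^{1-\eta}.
\]
Let $h'$ follow an optimal route for each jump of $h$, one step per frame. It starts each route as soon as the jump has occurred and the previous route is finished. Then $h'\ne h$ on at most $mJ$ frames. The weight of $h'$ in $Q(w)$ is therefore at least $m^{-1}e^{-C\eta N}V$.
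\end{proof}

\subsection*{C.4 Defects are rare at every level}

First fix a model in $\mathcal M(p)$. Let $W(h,v)$ be its joint probability of a path and a word of length $\ell$. Given the path outside a window with word $v$, the posterior probability of $h$ inside is at most $a^{-2}W(h,v)/Q(v)$. Recall that $a\ge p^2$.

For two paths that differ at every frame, the sum over $v$ of the square root of the product of their output probabilities is at most $e^{(\eta-c_1)\ell}$. The square roots of the prior path probabilities sum to at most $Ce^{\eta\ell}$ when $\delta_1$ is small. For small $\lambda$, the same is true of the factors $\prod(\delta_{g_tg_{t+1}}+\lambda'/b)$ in \eqref{crude}.

\emph{Type I.} Let $g$ range over paths within the group $S$, and $h$ over paths avoiding it. By Lemma \ref{dom} and \eqref{crude}, the expected bound for this defect is at most
\[
\sum_v\min\Big(\sum_g\PP(v,g),\ Ca^{-2}e^{C\eta\ell}\sum_hW(h,v)\Big)
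\le Ca^{-1}e^{C\eta\ell}\sum_{v,g,h}\sqrt{\PP(v,g)W(h,v)}\le Ca^{-1}e^{(C\eta-c_1)\ell}.
\]

\emph{Type II.} Extend the window by two flanks of length $\ell$, and let $w$ be the word on the extended window. Draw $h$ from the posterior with arbitrary fixed states outside. Independently draw $h'$ from $Q(\cdot\mid w)$. If the paths meet in both flanks, exchange their pieces between the first and the last meeting. This preserves their joint law. So the probability of the defect is at most $Q(\text{defect}\mid w)$ plus the probability that they fail to meet in a flank.

The latter is estimated as in the theory of filter stability \cite{AZ}. For a flank with word $v$ it is at most $a^{-4}\sum W(h,v)W(h',v)/Q(v)^2$, where the sum is over pairs that never meet. Being a probability, it is also at most
\[
a^{-2}\sum\sqrt{W(h,v)W(h',v)}\big/Q(v).
\]
By Lemma \ref{dom}, this has expectation at most $Ca^{-2}e^{(C\eta-c_1)\ell}$. By the same lemma,
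\[
\EE\,Q(\text{defect}\mid w)\le Ce^{C\eta\ell}Q(\text{defect})\le Ce^{C\eta\ell}(\ell p)^2 .
\]

\emph{Uniformity.} Changing all parameters by factors within $e^{\pm\eta}$ changes these posterior probabilities by a factor at most $e^{C\eta\ell}$. The set $\mathcal M(p)$ is covered by $(C\eta^{-1}\ln(1/p))^C$ such cells. Sum the bounds over one model from each cell, multiply by $e^{C\eta\ell}$ and truncate at one to define $\Phi_t^p$. Take $K\ge4+20/c_1$, and then $\eta$ so small that $C\eta K\le1/4$. This gives $\EE\Phi_t^p\le Cp^{3/2}$, which is \eqref{rare}.

\subsection*{C.5 Proof of Theorem \ref{thm1}}

Lemma \ref{count} now applies at every level. Since $\hat A\to I$, Lemma \ref{loc} gives $Z_i/T=\pi_i+o_P(1)$. Put $\hat{\mathbf K}=I-\hat A$, and let $E_d$ be the $\pi$-weighted average over the groups of level $d$. By Lemma \ref{count} and \eqref{sample}, whp
\begin{equation}\label{levels}
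\hat{\mathbf K}E_d=O(\eps_d),\qquad E_d\hat{\mathbf K}E_d=\mathbf K_d+o(\eps_d)\qquad\text{for every level }d .
\end{equation}

Fix a level $d_0$ and a complex number $z=O(\eps_{d_0})$. We eliminate the faster levels one at a time. Let $d>d'\ge d_0$ be consecutive levels. Suppose that a matrix $\mathbf M$ on the range of $E_d$ satisfies \eqref{levels} for all levels up to $d$. We start with $\mathbf M=\hat{\mathbf K}$ and $d=m$.

The symmetric matrix $\mathbf K_d$ has $d'$ eigenvalues $o(\eps_d)$, and its other eigenvalues are at least $c\eps_d$. Also $\mathbf K_dE_{d'}=o(\eps_d)$. Put $E'=E_d-E_{d'}$. It follows that $E'\mathbf ME'-z$ has an inverse of norm $O(1/\eps_d)$ on the range of $E'$, and that $E_{d'}\mathbf ME'=o(\eps_d)$. Thus the Schur complement
\[
E_{d'}\mathbf ME_{d'}-E_{d'}\mathbf ME'\,(E'\mathbf ME'-z)^{-1}E'\mathbf ME_{d'}
\]
satisfies \eqref{levels} for all levels up to $d'$, and it is analytic in $z$.

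At the end, $\det(\hat{\mathbf K}-z)$ is a non-vanishing analytic factor times $\det(\mathbf K_{d_0}+o(\eps_{d_0})-z)$, uniformly for bounded $z/\eps_{d_0}$. By Hurwitz's theorem and Lemma \ref{true}, the eigenvalues of $\hat{\mathbf K}$ of size $O(\eps_{d_0})$ are $\eps_1,\dots,\eps_{d_0}$ up to $o(\eps_{d_0})$. Every $\eps_k$ with $k\ge2$ is comparable to $\eps_{d_0}$ for the smallest level $d_0\ge k$. Hence $\hat t_k/t_k\to1$ for all $k\geq2$. Every subsequence has a further subsequence with this property, which proves the theorem. \qed

\section*{Appendix D: Proof that the critical lag time is sharp}

\subsection*{D.1 Recovery for $r_*<1$}

In a weakly coupled system, (H1) holds for some $\lambda<1$, and first-order perturbation theory shows that $\eps$ is of order $\nu$. The probability of a change, given either adjacent frame, is at most $C\eps$. So the wells need no modification, and Lemma \ref{dur} holds with $\Delta=0$.

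The proof of Theorem \ref{thm2} used \eqref{crit} only for \eqref{norm} and \eqref{middle}. The norm in \eqref{norm} now converges to $r_{ij}<1$, and \eqref{middle} holds with $c_0=1$. This proves the first statement of Theorem \ref{thm3}.

\subsection*{D.2 Failure for $r_*>1$}

Suppose $r=r_{ij}>1$. For the uncoupled process in equilibrium in well $i$, put $S_N=\sum_{t\le N}\ln(\rho_j(Y_t)/\rho_i(Y_t))$. By the Perron--Frobenius theorem, $\EE e^{S_N/2}\ge cr^N$. Since $|S_N|\le CN$, there is an integer $u=u(N)$ with
\[
q:=\PP(S_N\ge u)\ge cN^{-1}r^Ne^{-u/2}.
\]
In particular, $u\to\infty$ as $N\to\infty$.

Take $\chi=\rho$, and set all off-diagonal entries of $A$ equal to $p=e^{1-u/2}$. Cut the data into blocks of length $N$. Consider the path that follows $G$, except that it equals $j$ on each block with $G\equiv i$ and $S_N\ge u$. Each such block adds at most two jumps, and so gains a factor at least $p^2e^u=e^2$. By Lemma \ref{var},
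\[
T^{-1}\ln Q\ge-H+2\pi_iq/N-Cp-o_P(1).
\]
We have $q/(Np)\ge cN^{-2}r^N\to\infty$. Fix $N$ so large that $mp\le\delta$ and $2\eta:=2\pi_iq/N-Cp>0$. By Lemma \ref{loc} there is $p_0>0$ such that whp all $p_0$-metastable models have $T^{-1}\ln Q\le-H+\eta$. None of them can be a maximizer.

It follows that $\mathrm{tr}\,\hat A\le m-p_0$, so some eigenvalue has real part at most $1-p_0/m$. For $\delta\le1/2$, Gershgorin's theorem places all eigenvalues in the disk $|z|^2\le\mathrm{Re}\,z$. Hence $|\hat\lambda_m|^2\le1-p_0/m$, and $\hat t_m=O(\tau)$.

\subsection*{D.3 A system that attains the threshold}

Take the state space $\{1,\dots,m\}\times\{1,2\}$. The first coordinate is the well and the second is observed. Give the wells equal weights, and put $\rho_i=(R_iw,1-R_iw)$, where $1=R_1<\dots<R_m=R$ and $w>0$ is small. Let $\mathcal L_0$ resample the second coordinate from $\rho_i$ at rate $\tau^{-1}\ln(1/\lambda)$, and let $\mathcal L_1$ resample the whole state from $\mu$ at rate one. Conditions (H1) and (H2) hold, and $e^{\tau\mathcal L_0}=\lambda I+(1-\lambda)E$.

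Consider the pair $(i,j)=(1,m)$. If $\lambda\sqrt R\ge1$, a diagonal entry of the matrix defining $r_{1m}$ exceeds one, so $r_{1m}>1$. Otherwise that matrix is a diagonal matrix plus a matrix of rank one, and $r_{1m}>1$ exactly when
\[
\sum_y\rho_1(y)\,\frac{z(y)-1}{1-\lambda z(y)}>0,\qquad z=\sqrt{\rho_m/\rho_1}.
\]
By \eqref{ident}, this sum equals
\[
w\,\frac{(\sqrt R-1)^2\,[\lambda(2+\sqrt R)-1]}{2(1-\lambda)(1-\lambda\sqrt R)}+O(w^2).
\]
It is positive for small $w$ whenever $\lambda(2+\sqrt R)>1$. This completes the proof of Theorem \ref{thm3}. \qed

\end{document}
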